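\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On bounds with a prescribed ratio for the distance to matrix
polynomials with $k$ given distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial and let $\Sigma$ be a
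set of $k\le n$ distinct complex numbers. We study the weighted spectral norm
distance from $P(\lambda)$ to the matrix polynomials that have every point of
$\Sigma$ as an eigenvalue; the weights are nonnegative, and that of the
constant coefficient is positive. For any $0<\eta\le1$, we obtain a lower and
an upper bound that differ by the factor $(1+\eta)^2$, and a perturbation
within the upper bound. No rank, simplicity or genericity condition is needed.
The main step is the construction of a subspace of dimension at most
$(19k/\eta)^{15k^3}$ to which the perturbations can be confined at the cost of
a factor $1+\eta$. The bounds then come from finitely many eigenvalue problems
with at most $k$ parameters, whose order and number are bounded in terms of
$k$ and $\eta$ only. That number is very large, so the result is a theoretical
guarantee rather than a practical algorithm.
\end{abstract}

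\section{Introduction}\label{intro}

Let $A$ be an $n\times n$ complex matrix and let $\mu\in\C$. In his solution
of Wilkinson's problem, Malyshev \cite{malyshev} showed that the smallest
spectral norm of a perturbation turning $\mu$ into a multiple eigenvalue of
$A$ equals
\[
 \max_{\gamma\ge0}\; s_{2n-1}\left(\begin{bmatrix}A-\mu I&\gamma I\\
 0&A-\mu I\end{bmatrix}\right),
\]
where $s_1\ge s_2\ge\cdots$ stand for the singular values. Two prescribed
eigenvalues were treated by Gracia \cite{gracia} and Lippert \cite{lippert2}.
For more eigenvalues, or higher multiplicities, Lippert \cite{lippertk} and
Mengi \cite{mengi} found lower bounds of the same type, which are exact under
additional conditions at the maximizing parameters.

For a matrix polynomial $P(\lambda)=\sum_{j=0}^mA_j\lambda^j$ with all
coefficients subject to weighted perturbations, bounds were given by
Papathanasiou and Psarrakos \cite{papa} and Psarrakos \cite{psarrakos} for a
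multiple eigenvalue, and by Kokabifar, Loghmani, Nazari and Karbassi
\cite{klnk} for two distinct ones. In 2014, Kokabifar, Loghmani, Psarrakos and
Karbassi \cite{klpk} introduced the distance $D_w(P,\Sigma)$ for a set
$\Sigma=\{\mu_1,\dots,\mu_k\}$ of $k\le n$ distinct numbers. They work with a
block matrix of divided differences, which can be written as
\begin{equation}\label{Fgamma}
 F_\gamma[P,\Sigma]=\sum_{j=0}^m B_\gamma^j\otimes A_j ,
\end{equation}
where $B_\gamma$ is lower bidiagonal with diagonal $\mu_1,\dots,\mu_k$ and
subdiagonal entries $\gamma>0$. Their main result \cite[Theorem 4.3]{klpk}
bounds $D_w(P,\Sigma)$ from below by a multiple of
$s_{nk-k+1}(F_\gamma[P,\Sigma])$. It also gives an upper bound, provided that
an $n\times k$ matrix formed from a singular vector has rank $k$ and that $k$
auxiliary scalars do not vanish.

When only the constant coefficient is perturbed, singular value formulas for a
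related distance are due to Kressner, Mengi, Naki\'c and Truhar \cite{kmnt},
Karow and Mengi \cite{karme}, and Karow, Kressner and Mengi \cite{kkm}. They
require a simple optimal singular value and a linear independence condition.
For perturbations of all coefficients, \cite{karme} gives a lower bound. A
recent survey of the area is \cite{np}. For general $k$, the results just
described do not limit the gap between the bounds and the distance in advance,
and the lower bound of \cite{klpk} can be too small by an arbitrary factor for
every $\gamma$ (Example \ref{ex1}).

Here we obtain bounds whose ratio is chosen beforehand. Given $0<\eta\le1$,
we construct a number $\beta_{up}^\eta$ such that
\[
 (1+\eta)^{-2}\beta_{up}^\eta\le D_w(P,\Sigma)\le\beta_{up}^\eta
\]
(Theorem \ref{main}). From \cite{klpk} we keep only the standing assumptions
that the $k\le n$ points are distinct and that the weight $w_0$ is positive.
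The construction rests on Theorem \ref{reduction}: up to a factor $1+\eta$,
the perturbation may be sought in a subspace whose dimension is bounded by a
polynomial in $1/\eta$ for fixed $k$, whatever $n$, $m$, $P(\lambda)$,
$\Sigma$ and the weights are. The difficulty is that $D_w(P,\Sigma)$ is not a
continuous function of $P(\lambda)$. Approximating the data is therefore not
enough, and the subspace must reproduce the eigenvalue conditions exactly. Our
bounds are far more expensive than those of \cite{klpk}; see Remark
\ref{cost}.

Several of the tools are borrowed. Projection onto singular vectors sampled at
various parameter values is the basis of subspace methods such as \cite{kmmm}.
Mutually decoupled vectors are used to prove convexity properties of matricial
ranges in \cite{llps}, and the link between the solvability of quadratic
systems and the inertia of linear combinations of the forms is familiar from
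the work of Agrachev; see \cite{al}. Systems with a fixed number of quadratic
constraints can be solved exactly in polynomial time \cite{barvinok,gp}, but
with an exponent that grows with the number of constraints. Finally, Guo
\cite{guo} used Chow forms to find finite families of subspaces in general
position with respect to varieties of bounded degree. We need a metric version
of that idea.

Section \ref{prel} contains the definitions and two elementary lemmas. The
subspace, and a nearly optimal perturbation acting on it, are constructed in
Section \ref{perturbation}. The bounds are derived in Section \ref{bounds},
and two examples are worked out in Section \ref{examples}.

\section{Preliminaries}\label{prel}

Throughout, $P(\lambda)=\sum_{j=0}^mA_j\lambda^j$ with
$A_j\in\C^{n\times n}$, and $\Sigma=\{\mu_1,\dots,\mu_k\}$ consists of
$k\le n$ distinct complex numbers. The matrix $A_m$ may be singular. The
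\textit{spectrum} of a square matrix polynomial $Q(\lambda)$ is
$\sigma(Q)=\{\mu\in\C:\det Q(\mu)=0\}$. We write $\|\cdot\|_2$ for the
spectral norm, $|\cdot|$ for the Euclidean norm and $\preceq$ for the
semidefinite order.

\begin{definition}[\cite{klpk}]
Let $w=\{w_0,\dots,w_m\}$ be nonnegative weights with $w_0>0$. For
$\Delta(\lambda)=\sum_{j=0}^m\Delta_j\lambda^j$ of any order, let
$\|\Delta\|_w$ be the least $\varepsilon\ge0$ with
$\|\Delta_j\|_2\le\varepsilon w_j$ for all $j$, or $\infty$ if there is none.
Set
\[
 D_w(P,\Sigma)=\min\{\|\Delta\|_w:\ \Sigma\subseteq\sigma(P+\Delta)\}.
\]
\end{definition}

The distance is finite, since a constant matrix can send $k$ independent
vectors $v_i$ to $-P(\mu_i)v_i$. The minimum is attained by compactness.

\begin{lemma}\label{rank}
If $\Sigma\subseteq\sigma(P+\Delta)$, then there are $X,Y\in\C^{n\times k}$
with orthonormal columns and a $k\times k$ matrix polynomial $C(\lambda)$ such
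that $\|C\|_w\le\|\Delta\|_w$ and $\Sigma\subseteq\sigma(P+XCY^*)$.
\end{lemma}

\begin{proof}
Take $v_i\ne0$ with $\Delta(\mu_i)v_i=-P(\mu_i)v_i$. Let the range of $Y$
contain all $v_i$, let the range of $X$ contain all $P(\mu_i)v_i$, and put
$C=X^*\Delta Y$. Then $XC(\mu_i)Y^*v_i=-P(\mu_i)v_i$.
\end{proof}

Suppose that $\dim\ker P(\mu_i)>k$ for some $i$. By Lemma \ref{rank}, a
perturbation that works for $\Sigma\setminus\{\mu_i\}$ can be replaced,
without increasing its norm, by one whose values have rank less than $k$.
Such a perturbation keeps $\mu_i$ in the spectrum. Hence $\mu_i$ can be
deleted without changing the distance. We repeat this as long as possible; if
no point is left, the distance is zero. So we may, and do, assume that
\begin{equation}\label{corank}
 \dim\ker P(\mu_i)\le k,\qquad i=1,\dots,k .
\end{equation}

\begin{definition}
A basis $b_1,\dots,b_p$ of a complex normed space is called \textit{balanced}
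if
\[
 \max_a|c_a|\le\Big\|\sum_a c_ab_a\Big\|\le2\sum_a|c_a|
 \qquad\mbox{for all } c_1,\dots,c_p\in\C .
\]
\end{definition}

By Auerbach's lemma, every finite-dimensional normed space has such a basis,
even with $1$ in place of $2$. The factor $2$ only makes it easier to compute.

\begin{lemma}\label{net}
Let $\nu$ be a seminorm on a complex space of dimension $p$, and let $J$ be a
positive integer. There is a set $\Omega$ of at most $(2J+1)^{2p}$ vectors
such that every $\Theta$ with $\nu(\Theta)\le1$ satisfies
$\nu(\Theta-\Theta')\le2p/J$ for some $\Theta'\in\Omega$.
\end{lemma}

\begin{proof}
Take representatives of a balanced basis of the quotient by the kernel of
$\nu$. Let $\Omega$ consist of their combinations whose coefficients have real
and imaginary parts in $J^{-1}\mathbb{Z}\cap[-1,1]$, and round the coordinates
of $\Theta$.
\end{proof}

\section{Construction of a perturbation in a small subspace}
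\label{perturbation}

Fix $0<\eta\le1$, and set
\[
 \tau=\eta/5,\qquad \tau_0=\tau^3/12,\qquad q=2k^3+2k^2+1,\qquad
 \omega=(19k/\eta)^{6k^3}.
\]
Let the columns of $N_i$ and $\tilde N_i$ be orthonormal bases of
$\ker P(\mu_i)$ and $\ker P(\mu_i)^*$, respectively, and define
\[
 S_i=\tilde N_iN_i^*,\qquad G_i=(P(\mu_i)+S_i)^{-1},\qquad i=1,\dots,k.
\]
Thus $G_i=P(\mu_i)^{-1}$ when $\mu_i\notin\sigma(P)$. In general the inverse
exists, because the two summands have orthogonal ranges and no common null
vector, and
\begin{equation}\label{kernels}
 G_i\tilde N_i=N_i,\qquad N_i^*G_i=\tilde N_i^* .
\end{equation}

\begin{definition}
A \textit{pair} is an element $z=(X,Y)$ of
$\C^{n\times k}\times\C^{n\times k}$. Pairs carry the Frobenius inner product
and its norm $\|z\|$. For a subspace $\cS\subseteq\C^n$, let $[\cS]$ be the
space of pairs with all $2k$ columns in $\cS$, and let
$\cS^+=\cS+\sum_i(G_i\cS+G_i^*\cS)$. For
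$\Theta=(\Theta_1,\dots,\Theta_k)\in(\C^{k\times k})^k$, define
\[
 T_\Theta(X,Y)=\Big(\sum_iG_i^*Y\Theta_i^*,\ \sum_iG_iX\Theta_i\Big)
\]
and
\[
 \nu_{\cS}(\Theta)=\max\{\langle T_\Theta z,z\rangle:\
 z\in[\cS^\perp],\ \|z\|\le1\}.
\]
\end{definition}

The operator $T_\Theta$ is Hermitian, maps $[\cS]$ into $[\cS^+]$, and
satisfies
\[
 \langle T_\Theta z,z\rangle=2\re\sum_i\tr(Y^*G_iX\Theta_i).
\]
Since $Y$ may be multiplied by any unimodular scalar, $\nu_{\cS}$ is a
seminorm on a complex space of dimension $k^3$, and $\nu_{\cS}(\Theta)$ is the
norm of the compression of $T_\Theta$ to $[\cS^\perp]$. Lemma \ref{net} with
$J=\lceil3000k^3/\eta^3\rceil$ gives a set $\Omega_{\cS}$ of at most $\omega$
tuples that approximates the unit ball of $\nu_{\cS}$ to within $\tau_0$.

We now define subspaces $\cU_0\subseteq\cdots\subseteq\cU_q$, writing $\nu_r$
and $\Omega_r$ for $\nu_{\cU_r}$ and $\Omega_{\cU_r}$. Let $\cU_0$ be spanned
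by the columns of all $N_i$ and $\tilde N_i$. Given $\cU_r$ with $r<q$, select
for each $\Theta\in\Omega_r$ with $\nu_r(\Theta)>0$ a unit pair in
$[\cU_r^\perp]$ at which the maximum $\nu_r(\Theta)$ is attained. Let
$\mathcal{N}_r$ be the span of the columns of the selected pairs, and put
\[
 \cU_{r+1}=\cU_r+\mathcal{N}_r^+ .
\]
Next, let $\cH=\cU_q^+$, and let $\Pi$ be the orthogonal projector onto
$[\cH^\perp]$. As $\Pi T_\Theta$ vanishes on $[\cU_q]$,
\begin{equation}\label{blocks}
 \|\Pi T_\Theta\Pi\|_2\le\nu_q(\Theta),\qquad
 \|\Pi T_\Theta(I-\Pi)\|_2\le\nu_q(\Theta).
\end{equation}
For each $\Theta\in\Omega_q$ with $\nu_q(\Theta)<1$, form the operator
\[
 W_\Theta=(I-\Pi T_\Theta\Pi)^{-1}\Pi T_\Theta(I-\Pi).
\]
Let $\cR\subseteq\cH^\perp$ be spanned by the columns of all pairs in the
ranges of these operators. The subspace we are after is
\begin{equation}\label{Udef}
 \cU=\cH\oplus\cR .
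\end{equation}
It does not depend on the weights.

To estimate $d=\dim\cU$, note that $\dim\cU_0\le2k^2$ by (\ref{corank}), that
$\dim\mathcal{N}_r\le2k\omega$, that $\dim\cS^+\le3k\dim\cS$, and that
$q\le5k^3$. Hence $\dim\cU_q\le32k^5\omega$ and $\dim\cH\le96k^6\omega$. Each
$W_\Theta$ has rank at most $2k\dim\cH$, so $\dim\cR\le4k^2\omega\dim\cH$.
Therefore
\begin{equation}\label{dim}
 d\le480k^8\omega^2\le(19k/\eta)^{15k^3}.
\end{equation}

The next two lemmas describe what $\cU_q$ and $\cR$ are for. The first says
that $T_\Theta$ is nearly as large in many directions inside $[\cU_q]$ as it
is anywhere on $[\cU_q^\perp]$.

\begin{lemma}\label{many}
If $\nu_q(\Theta)>0$, then $[\cU_q\ominus\cU_0]$ contains a subspace of
complex dimension $q$ on which
$\langle T_\Theta\zeta,\zeta\rangle\ge(1-\tau)\nu_q(\Theta)\|\zeta\|^2$.
\end{lemma}

\begin{proof}
Let $0\le r<q$. Then $\nu_r(\Theta)\ge\nu_q(\Theta)>0$, and some
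$\Theta'\in\Omega_r$ is within $\tau_0$ of $\Theta/\nu_r(\Theta)$ in the
seminorm $\nu_r$. We have $\nu_r(\Theta')\ge1-\tau_0$, so the pair $\zeta_r$
selected for $\Theta'$ satisfies
\[
 \langle T_\Theta\zeta_r,\zeta_r\rangle\ge(1-2\tau_0)\nu_r(\Theta)
 \ge(1-\tau)\nu_q(\Theta).
\]
For $r<s<q$, both $\zeta_r$ and $T_\Theta\zeta_r$ lie in $[\cU_{r+1}]$, and
so they are orthogonal to $\zeta_s$. Thus $\zeta_0,\dots,\zeta_{q-1}$ are
orthonormal and diagonalize the compression of $T_\Theta$ to their span.
\end{proof}

Write $\psi_\Theta(z)=\|z\|^2-\langle T_\Theta z,z\rangle$.

\begin{lemma}\label{tail}
Let $\nu_q(\Theta)\le1-\tau$, let $z$ be a pair, and let $z_0=(I-\Pi)z$. Then
there is $\zeta\in[\cR]$ with
$\psi_\Theta(z_0+\zeta)\le\psi_\Theta(z)+\tau\|z\|^2$.
\end{lemma}

\begin{proof}
For $y\in[\cH^\perp]$, put
\[
 g_\Theta(y)=\psi_\Theta(z_0+y)-\psi_\Theta(z_0)
 =\|y\|^2-\langle T_\Theta y,y\rangle-2\re\langle T_\Theta z_0,y\rangle .
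\]
Take $\Theta'\in\Omega_q$ with $\nu_q(\Theta-\Theta')\le\tau_0$. By
(\ref{blocks}),
\[
 |g_\Theta(y)-g_{\Theta'}(y)|\le\tau_0\left(\|y\|^2+2\|z\|\|y\|\right).
\]
Since $\nu_q(\Theta')\le1-\tau/2$, the function $g_{\Theta'}$ is strictly
convex. Its minimizer is $\zeta=W_{\Theta'}z\in[\cR]$, and
$\|\zeta\|\le2\|z\|/\tau$. From $g_{\Theta'}(\zeta)\le g_{\Theta'}(\Pi z)$ we
get
\[
 g_\Theta(\zeta)\le g_\Theta(\Pi z)
 +\tau_0\left(4\tau^{-2}+4\tau^{-1}+3\right)\|z\|^2
 \le g_\Theta(\Pi z)+\tau\|z\|^2 .
\]
Adding $\psi_\Theta(z_0)$ to both sides gives the claim.
\end{proof}

These two approximate statements combine to give exact equalities.

\begin{lemma}\label{exact}
Let $X,Y\in\C^{n\times k}$ have orthonormal columns. Then there is a pair
$(X',Y')\in[\cU]$ such that
\[
 Y'^*G_iX'=Y^*G_iX\quad(i=1,\dots,k),\qquad
 \|X'\|_2^2\le1+\eta,\qquad\|Y'\|_2^2\le1+\eta,
\]
and the columns of $X'-X$ and $Y'-Y$ are orthogonal to $\cU_0$.
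\end{lemma}

\begin{proof}
For a pair $\zeta=(X_\zeta,Y_\zeta)$, define
\[
 \Gamma(\zeta)=\left((Y_\zeta^*G_iX_\zeta)_{i=1}^k,\ X_\zeta^*X_\zeta,\
 Y_\zeta^*Y_\zeta\right).
\]
The last two components are Hermitian, so $\Gamma$ is a quadratic map into a
real Euclidean space of dimension $2k^3+2k^2=q-1$. The map
$\Gamma(\zeta,\zeta')=\Gamma(\zeta+\zeta')-\Gamma(\zeta)-\Gamma(\zeta')$ is
real bilinear. Let $\tilde\Gamma$ be obtained from $\Gamma$ by multiplying the
last two components by $\theta=(1-\tau)^2$. Put $z=(X,Y)$, $z_0=(I-\Pi)z$, and
\begin{align*}
 \mathcal{K}&=\left\{\left((Y^*G_iX)_{i=1}^k,H_1,H_2\right):\
 H_1,H_2\preceq(1+\tau)I\right\},\\
 \mathcal{Z}&=\{\zeta\in[\cU_q\ominus\cU_0]:\ \Gamma(z_0,\zeta)=0\}.
\end{align*}
The set $\mathcal{K}$ is closed and convex, and $\mathcal{Z}$ is a real
subspace. Choose $z_1\in[\cR]$, $z_2\in\mathcal{Z}$ and $c\in\mathcal{K}$ that
minimize the norm of
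\[
 e=\Gamma(z_0+z_1)+\tilde\Gamma(z_2)-c .
\]
The minimum exists, because the last two components force $|e|\to\infty$,
uniformly in $c$, as $\|z_1\|+\|z_2\|\to\infty$. We shall prove that $e=0$.

\textit{Optimality conditions.} There are Hermitian matrices $E_1,E_2$ and
matrices $\Lambda_i$ such that
\[
 \left\langle e,((K_i)_i,H_1,H_2)\right\rangle
 =\tr(E_1H_1)+\tr(E_2H_2)-2\re\sum_i\tr(K_i\Lambda_i).
\]
Let $L(\zeta)=\langle e,\Gamma(\zeta)\rangle$. Minimality has four
consequences.
\begin{description}
\item[(i)] $\langle e,c'\rangle\le\langle e,c\rangle$ for all
$c'\in\mathcal{K}$. In particular, $E_1,E_2\succeq0$.
\item[(ii)] $z_1$ is a stationary point of $\zeta\mapsto L(z_0+\zeta)$ on
$[\cR]$.
\item[(iii)] $\langle e,\tilde\Gamma(z_2)\rangle=0$, as one sees by scaling
$z_2$.
\item[(iv)] $\langle e,\tilde\Gamma(\zeta)\rangle\ge0$ for all
$\zeta\in\mathcal{Z}$ with $\Gamma(z_2,\zeta)=0$. Indeed, replacing $z_2$ by
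$z_2+t\zeta$, $t\in\mathbb{R}$, changes $e$ to $e+t^2\tilde\Gamma(\zeta)$.
\end{description}
The pairs $\zeta$ in (iv) form a subspace of real codimension at most $2q-2$
in $[\cU_q\ominus\cU_0]$.

\textit{The size of the multiplier.} For $t>0$, let
$R_j=(E_j+tI)^{1/2}$ $(j=1,2)$ and $\Theta_i=R_1^{-1}\Lambda_iR_2^{-1}$. The
map $\zeta\mapsto\hat\zeta=(X_\zeta R_1,Y_\zeta R_2)$ is a linear bijection of
every space $[\cS]$ onto itself, commutes with $\Pi$, and satisfies
\begin{equation}\label{hat}
 \psi_\Theta(\hat\zeta)=L(\zeta)+t\|\zeta\|^2 .
\end{equation}
By (iv), the inequality
$\langle T_\Theta\hat\zeta,\hat\zeta\rangle\le\theta\|\hat\zeta\|^2$ holds on
a subspace of real codimension at most $2q-2$ in $[\cU_q\ominus\cU_0]$. If
$\nu_q(\Theta)>0$, this subspace has a nonzero element in common with the
subspace of Lemma \ref{many}, whose real dimension is $2q$. In every case,
therefore, $(1-\tau)\nu_q(\Theta)\le\theta$, that is,
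$\nu_q(\Theta)\le1-\tau$.

\textit{The residual vanishes.} It follows that $\psi_\Theta\ge0$ on $[\cR]$.
Since $t>0$ was arbitrary, (\ref{hat}) shows that $L\ge0$ on $[\cR]$. The
function in (ii) is thus convex, and $z_1$ minimizes it. By Lemma \ref{tail},
applied to $\hat z$, there is $\zeta\in[\cR]$ with
\[
 L(z_0+z_1)\le L(z_0+\zeta)\le\psi_\Theta(\hat z_0+\hat\zeta)
 \le L(z)+t\|z\|^2+\tau\|\hat z\|^2 .
\]
Here $\|\hat z\|^2=\tr(E_1+E_2)+2kt$. Let $t\to0$. As
$\Gamma(z)+(0,\tau I,\tau I)\in\mathcal{K}$, condition (i) gives
\[
 L(z_0+z_1)\le\langle e,\Gamma(z)+(0,\tau I,\tau I)\rangle
 \le\langle e,c\rangle .
\]
But $L(z_0+z_1)=\langle e,c\rangle+|e|^2$ by (iii). Hence $e=0$.

Finally, let $(X',Y')=z_0+z_1+z_2\in[\cU]$. We have $\Gamma(z_0,z_2)=0$ by the
definition of $\mathcal{Z}$, and $\Gamma(z_1,z_2)=0$ because $\cR$ is
orthogonal to $\cU_q^+$. So the value of $\Gamma$ at this pair is
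$\Gamma(z_0+z_1)+\Gamma(z_2)$. Since $e=0$, its first component is
$(Y^*G_iX)_i$, and
\[
 X'^*X',\ Y'^*Y'\preceq\frac{1+\tau}{\theta}\,I\preceq(1+5\tau)I=(1+\eta)I,
\]
where we used $\tau\le1/5$. The difference $(X'-X,Y'-Y)=z_1+z_2-\Pi z$ lies in
$[\cU_0^\perp]$.
\end{proof}

We can now move an optimal perturbation into $\cU$. By Lemma \ref{rank}, there
is a perturbation $XC(\lambda)Y^*$, with $X^*X=Y^*Y=I_k$ and
$\|C\|_w\le D_w(P,\Sigma)$, that places $\Sigma$ in the spectrum. We have
\[
 P(\mu_i)+XC(\mu_i)Y^*=G_i^{-1}
 +[\,X\;\tilde N_i\,]\diag\{C(\mu_i),-I\}\,[\,Y\;N_i\,]^* .
\]
By Sylvester's determinant identity and (\ref{kernels}), this matrix is
singular exactly when
\[
 \det\left(I+\begin{bmatrix}C(\mu_i)&0\\0&-I\end{bmatrix}
 \begin{bmatrix}Y^*G_iX&Y^*N_i\\ \tilde N_i^*X&I\end{bmatrix}\right)=0 .
\]
This criterion holds for any pair, and none of its blocks changes when $(X,Y)$
is replaced by the pair $(X',Y')$ of Lemma \ref{exact}. Consequently,
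\[
 \Sigma\subseteq\sigma(P+X'CY'^*)\qquad\mbox{and}\qquad
 \|X'CY'^*\|_w\le(1+\eta)D_w(P,\Sigma).
\]
The values of this perturbation have rank at most $k$, so any points deleted
to secure (\ref{corank}) remain eigenvalues as well. We have proved the
following theorem.

\begin{theorem}\label{reduction}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial, let $\Sigma$ be a set of
$k\le n$ distinct complex numbers, and let $0<\eta\le1$. Let the columns of
$U\in\C^{n\times d}$ be an orthonormal basis of the subspace (\ref{Udef}).
Then $d\le(19k/\eta)^{15k^3}$ and, for all nonnegative weights with $w_0>0$,
the restricted distance
\[
 D_w^{\cU}(P,\Sigma)=\min\{\|C\|_w:\ C(\lambda)\mbox{ is }d\times d,\
 \Sigma\subseteq\sigma(P+UCU^*)\}
\]
satisfies
$D_w(P,\Sigma)\le D_w^{\cU}(P,\Sigma)\le(1+\eta)D_w(P,\Sigma)$.
\end{theorem}

\begin{remark}
A subspace of dimension at most $96k^9$ is enough if $1+\eta$ is replaced by
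$2k^3$. At step $r$, consider the functionals
$\Theta\mapsto2\sum_i\tr(Y^*G_iX\Theta_i)$ given by unit pairs in
$[\cU_r^\perp]$. Select at most $k^3$ pairs whose functionals form a basis of
maximal volume of the span of this compact set. By Cramer's rule, every
functional in the set is a combination of these with coefficients of modulus
at most $1$. After multiplying $Y$ by a unimodular scalar, we obtain Lemma
\ref{many} with $k^{-3}$ in place of $1-\tau$. Take $\cR=\{0\}$, so that
$d=\dim\cH\le96k^9$. If $\nu_q(\Theta)\le1$, then (\ref{blocks}) gives
$\psi_\Theta(z_0)\le\psi_\Theta(z)+\|z\|^2$, which replaces Lemma \ref{tail}.
The proof of Lemma \ref{exact} now applies with $\theta=k^{-3}$ and with $2I$
in place of $(1+\tau)I$.
\end{remark}

\section{Bounds for $D_w(P,\Sigma)$}\label{bounds}

The restricted distance is still the value of a nonconvex problem. We shall
approximate it by a minimum over finitely many solutions of eigenvalue
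problems, and we begin by introducing coordinates whose number is bounded
independently of $m$.

Consider the space of vectors $(p(\mu_1),\dots,p(\mu_k))$, where $p$ ranges
over the scalar polynomials of degree at most $m$ with $\|p\|_w<\infty$. The
norm of such a vector is taken to be the least $\|p\|_w$ that produces it. Let
$b_1,\dots,b_l$ $(1\le l\le k)$ be a balanced basis, and let $M=ld^2$. For
$x=(Z_1,\dots,Z_l)\in(\C^{d\times d})^l=\C^M$, put
\begin{equation}\label{star}
 Z^{(i)}(x)=\sum_{a=1}^l(b_a)_iZ_a,\qquad
 \|x\|_*=\min\{\|C\|_w:\ C(\mu_i)=Z^{(i)}(x)\mbox{ for all }i\}.
\end{equation}
Every $d\times d$ polynomial $C(\lambda)$ with $\|C\|_w<\infty$ corresponds to
exactly one $x$. The function $\|\cdot\|_*$ is a norm, and evaluating it is a
convex problem. Applying the definition of a balanced basis to each entry of
$C(\lambda)$, we see that the coordinates of $x$ have modulus at most
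$\|x\|_*$. Also $\|x\|_*\le2\sum_a\|Z_a\|_2$. Hence
\begin{equation}\label{equiv}
 M^{-1/2}|x|\le\|x\|_*\le2M^{1/2}|x| .
\end{equation}
Since $\cU_0\subseteq\cU$, we have
$P(\mu_i)+UZU^*=G_i^{-1}+U(Z-U^*S_iU)U^*$ for every $Z\in\C^{d\times d}$.
Thus $D_w^{\cU}(P,\Sigma)$ is the minimum of $\|x\|_*$ on the set
$\cV\subseteq\C^M$ of solutions of
\begin{equation}\label{small}
 \det\left(I_d+\big(Z^{(i)}(x)-U^*S_iU\big)U^*G_iU\right)=0,
 \qquad i=1,\dots,k .
\end{equation}

\begin{definition}\label{family}
Set
\[
 \delta=d^k,\qquad
 h=\frac14\left(\frac{\eta}{120M^32^M}\right)^{\delta},\qquad
 N=\left\lceil\frac{\sqrt M(\delta^2+1)}{h}\right\rceil .
\]
Let $\mathcal{F}$ be the finite family of subspaces of $\C^M$ that have
dimension at most $k$ and are defined by homogeneous linear equations with
Gaussian integer coefficients of modulus at most $2N$. A \textit{candidate} is
an isolated point of $\cV\cap\cE$ for some $\cE\in\mathcal{F}$.
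\end{definition}

In coordinates on $\cE$, the system (\ref{small}) is a multiparameter
eigenvalue problem \cite{atkinson} of order $d$ with at most $k$ parameters
(overdetermined if $\dim\cE<k$). We need three standard facts.

\begin{description}
\item[(B)] \textit{B\'ezout's inequality} \cite[Example 12.3.1]{fulton}.
Define the degree of an algebraic set as the sum of the degrees of its
irreducible components. Then the degree of an intersection is at most the
product of the degrees. In particular, $\cV$ has degree at most $\delta$, and
each $\cE$ yields at most $\delta$ candidates.

\item[(C)] \textit{The Chow form} \cite[Chapter 3]{gkz}. Let
$\cX\subset\mathbb{P}^M$ be irreducible, of dimension $r$ and degree $g$. There
is a polynomial $\Phi(\ell_0,\dots,\ell_r)$ in $r+1$ linear forms, homogeneous
of degree $g$ in each, that vanishes exactly when the forms have a common zero
on $\cX$. If the forms are replaced by linear combinations of themselves, then
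$\Phi$ is multiplied by the $g$th power of the determinant of the coefficient
matrix. If $\Phi(\,\cdot\,,\ell_1,\dots,\ell_r)\not\equiv0$, then
$\cX\cap\{\ell_1=\dots=\ell_r=0\}$ is finite and
$\Phi(u,\ell_1,\dots,\ell_r)=\prod_{j=1}^gu(\xi^j)$, where the vectors
$\xi^j\in\C^{M+1}$ represent points of this intersection.

\item[(P)] \textit{Products of functionals.} For linear functionals
$f_1,\dots,f_g$ on an $M$-dimensional complex Hilbert space, some unit vector
$u$ satisfies $\prod_j|f_j(u)|\ge(3M)^{-g/2}\prod_j\|f_j\|$. Indeed, the mean
of $\log|u_1|^2$ over the unit sphere is $-\sum_{j<M}1/j\ge-\log(3M)$.
\end{description}

\begin{lemma}\label{hit}
There is a candidate $x$ with $\|x\|_*\le(1+\eta)D_w^{\cU}(P,\Sigma)$.
\end{lemma}

\begin{proof}
We use only (\ref{equiv}) and the fact that $\cV$ is a nonempty set defined by
$k$ equations of degree at most $d$. If $0\in\cV$, take $\cE=\{0\}$. Otherwise,
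since dilations preserve every subspace, we may assume that
$\min_{x\in\cV}|x|=1$. Let $x^0$ minimize $\|\cdot\|_*$ on $\cV$, and let
$\xi^0=(1,x^0)$. By (\ref{equiv}),
\[
 M^{-1/2}\le\|x^0\|_*\le2M^{1/2},\qquad|\xi^0|\le3M .
\]
Let $\cX\subset\mathbb{P}^M$ be the closure of an irreducible component of
$\cV$ through $x^0$. Its dimension $r$ satisfies $M-k\le r<M$, and its degree
is $g\le\delta$. Every point $\xi=(\xi_0,\xi')$ of $\cX$ has
$|\xi_0|\le|\xi'|$, and so $\xi'\ne0$. Let $\Phi$ be the Chow form of $\cX$.

\textit{A well-conditioned section through $x^0$.} Let $\mathcal{L}$ be the
space of linear forms that do not involve $\xi_0$, and let $\rho$ be the
maximum of $|\Phi|$ when all its arguments lie in the unit ball of
$\mathcal{L}$. A form in $\mathcal{L}$ can be chosen nonzero at any finitely
many points of $\cX$. Lowering the dimension one step at a time, we find $r+1$
such forms with no common zero on $\cX$. Hence $\rho>0$. If
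$\ell_1,\dots,\ell_r$ lie in the unit ball of $\mathcal{L}$ and $u$ is any form
with $|u|\le1$, then
\begin{equation}\label{chowbound}
 |\Phi(u,\ell_1,\dots,\ell_r)|\le(6M)^{g/2}\rho .
\end{equation}
Indeed, if the left side is not zero, the factorization in (C) bounds it by
$\prod_j|\xi^j|\le2^{g/2}\prod_j|(\xi^j)'|$, and (P), applied on
$\mathcal{L}$, gives $\prod_j|(\xi^j)'|\le(3M)^{g/2}\rho$.

Forms attaining $\rho$ are linearly independent. By (C) and Hadamard's
inequality, any orthonormal basis of their span attains $\rho$ too. We choose
such a basis $\ell_0,\dots,\ell_r$ with
$\ell_1(\xi^0)=\dots=\ell_r(\xi^0)=0$.

\textit{Rounding.} Let $\mathcal{Y}$ be the intersection of $\cX$ with the
closure of the union of the other components of $\cV$. It has dimension less
than $r$ and degree at most $\delta^2$. We choose
$\ell_1',\dots,\ell_r'\in\mathcal{L}$ successively. The vector $N\ell_a'$ is
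obtained by rounding $N\ell_a$ to a nearest Gaussian integer vector and adding
an element of $\{0,\dots,\delta^2\}^M$. By (B), the set
$\mathcal{Y}\cap\{\ell_1'=\dots=\ell_{a-1}'=0\}$ has at most $\delta^2$
components. Pick one point on each. The product of the values of $\ell_a'$ at
these points is a nonzero polynomial in $\ell_a'$ of degree at most
$\delta^2$, so it is nonzero for one of the allowed choices. With these
choices the dimension drops at every step, and
\begin{equation}\label{avoid}
 \mathcal{Y}\cap\{\ell_1'=\dots=\ell_r'=0\}=\emptyset,\qquad
 |\ell_a'-\ell_a|\le\sqrt M(\delta^2+1)/N\le h .
\end{equation}

\textit{The rounded section has a point near $x^0$.} Write
$\ell=(\ell_1,\dots,\ell_r)$ and $\ell'=(\ell_1',\dots,\ell_r')$, and let
$|u|\le1$. By (\ref{chowbound}) and homogeneity, the polynomial
$t\mapsto\Phi(u,\ell+t(\ell'-\ell))$ is bounded by
$2^{M\delta}(6M)^{\delta/2}\rho$ on the disc $|t|\le1/h$. The Schwarz lemma
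gives
\[
 |\Phi(u,\ell')-\Phi(u,\ell)|\le\kappa\rho,\qquad
 \kappa=2h\,2^{M\delta}(6M)^{\delta/2}.
\]
The choice of $h$ ensures that
$2\kappa(3M)^{\delta/2}\le(\eta/(24M^2))^\delta$; in particular,
$\kappa<1/2$. Hence $|\Phi(\ell_0,\ell')|\ge\rho/2$, and
$\Phi(u,\ell')=\prod_{j=1}^gu(\xi^j)$ with $\prod_j|\xi^j|\ge\rho/2$.

Let $\varphi_j$ be the angle between the complex lines through $\xi^j$ and
$\xi^0$. On the $M$-dimensional space of forms $u$ with $u(\xi^0)=0$, we have
$\Phi(u,\ell)=0$, and the functional $u\mapsto u(\xi^j)$ has norm
$|\xi^j|\sin\varphi_j$. Applying (P) on this space, we obtain
\[
 \prod_{j=1}^g\sin\varphi_j\le2\kappa(3M)^{g/2}
 \le\left(\frac{\eta}{24M^2}\right)^\delta .
\]
Since $g\le\delta$, some $j$ has $\sin\varphi_j\le\eta/(24M^2)$. A suitable
multiple $\xi=(\xi_0,\xi')$ of $\xi^j$ then satisfies
$|\xi-\xi^0|\le\eta/(8M)$. So $\xi_0\ne0$, the point $x=\xi'/\xi_0$ lies in
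$\cV$, and
\[
 \|x\|_*\le\frac{\|x^0\|_*+\eta/(4\sqrt M)}{1-\eta/8}
 \le\frac{1+\eta/4}{1-\eta/8}\,\|x^0\|_*\le(1+\eta)\|x^0\|_* .
\]

It remains to see that $x$ is a candidate. As
$\Phi(\,\cdot\,,\ell')\not\equiv0$, the forms $\ell_a'$ are independent. Their
common kernel $\cE\subseteq\C^M$ contains $x$ and has dimension $M-r\le k$.
It belongs to $\mathcal{F}$ because $|N\ell_a'|\le2N$. By (C), $\cE$ meets
$\cX$ in finitely many points, and by (\ref{avoid}), $x$ lies on no other
component of $\cV$. Thus $x$ is isolated in $\cV\cap\cE$.
\end{proof}

We define the two bounds by
\begin{equation}\label{betas}
 \beta_{up}^\eta=\min\{\|x\|_*:\ x\mbox{ is a candidate}\},\qquad
 \beta_{low}^\eta=\frac{\beta_{up}^\eta}{(1+\eta)^2}.
\end{equation}
Let $C_\eta(\lambda)$ attain the minimum in (\ref{star}) for a best candidate,
and let
\begin{equation}\label{Delta}
 \Delta_\eta(\lambda)=UC_\eta(\lambda)U^* .
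\end{equation}
If points were deleted to secure (\ref{corank}), we replace $\Delta_\eta$ by
the perturbation that Lemma \ref{rank} produces from it. If all points were
deleted, we take both bounds and $\Delta_\eta$ to be zero.

Every candidate lies in $\cV$. Together with Lemma \ref{hit} and Theorem
\ref{reduction}, this gives
\[
 D_w(P,\Sigma)\le\beta_{up}^\eta\le(1+\eta)D_w^{\cU}(P,\Sigma)
 \le(1+\eta)^2D_w(P,\Sigma).
\]
Moreover, $M$, $\delta$ and $N$ are bounded in terms of $k$ and $\eta$, by
(\ref{dim}). This establishes our main result.

\begin{theorem}\label{main}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial, let $\Sigma$ be a set of
$k\le n$ distinct complex numbers, let the weights be nonnegative with
$w_0>0$, and let $0<\eta\le1$.
\begin{description}
\item[(a)] The numbers in (\ref{betas}) satisfy
\[
 \beta_{low}^\eta\le D_w(P,\Sigma)\le\beta_{up}^\eta
 =(1+\eta)^2\beta_{low}^\eta .
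\]
\item[(b)] The perturbation (\ref{Delta}) satisfies
$\|\Delta_\eta\|_w\le\beta_{up}^\eta$ and
$\Sigma\subseteq\sigma(P+\Delta_\eta)$.
\item[(c)] The eigenvalue problems that define the bounds have at most $k$
parameters and order at most $(19k/\eta)^{15k^3}$. Their number, and the
number of candidates, are bounded by a function of $k$ and $\eta$ alone.
\end{description}
\end{theorem}

\begin{remark}\label{cost}
The order $n$ enters only in forming $U$, the coefficients of (\ref{small})
and the final perturbation. A balanced basis for $\nu_r$ can be found by the
exchange procedure of Awerbuch and Kleinberg \cite{ak}. Work modulo the kernel
of $\nu_r$. The Frobenius norm of the compression of $T_\Theta$ is a Hilbert
norm in $\Theta$, lying between $\nu_r$ and $\sqrt{2nk}\,\nu_r$. Start from
orthonormal coordinate functionals divided by $\sqrt{2nk}$. Whenever a vector
$b$ of the dual basis has $\nu_r(b)>2$, replace the corresponding functional
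by a norming functional of $b$, which a dominant eigenvector supplies. The
modulus of the determinant of the functionals more than doubles each time and
never exceeds $1$. So the dual basis is balanced after at most
$\frac12k^3\log_2(2nk)$ exchanges.

For fixed $k$ and $\eta$, the subspace is therefore obtained from the matrices
$P(\mu_i)$ by $O(\log 2n)$ matrix products, factorizations and Hermitian
eigendecompositions of order at most $2nk$. This count assumes exact
computations. The implied constant is large, and the family $\mathcal{F}$ is
much too large to be searched in practice.
\end{remark}

\begin{remark}
For a matrix $A$, take $P(\lambda)=\lambda I-A$ and $w=\{1,0\}$. Then $l=1$,
we may choose $b_1=(1,\dots,1)$, and $\|\cdot\|_*$ is the spectral norm of a
single $d\times d$ matrix $Z$. If no $\mu_i$ is an eigenvalue of $A$, the
equations (\ref{small}) read
\[
 \det\left(I_d+Z\,U^*(\mu_iI-A)^{-1}U\right)=0,\qquad i=1,\dots,k .
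\]
For a best candidate $Z$, the matrix $A-UZU^*$ has $\Sigma$ in its spectrum,
and its distance from $A$ is at most $(1+\eta)^2$ times the minimum studied in
\cite{lippertk}.
\end{remark}

\section{Examples}\label{examples}

Both examples are computed exactly. The first compares Theorem \ref{main} with
the lower bound of \cite{klpk}, and shows the discontinuity mentioned in the
introduction. We write $e_j$ for the standard basis vectors.

\begin{example}\label{ex1}
Let $\Sigma=\{1,\mathrm{i},-1,-\mathrm{i}\}$ and $w=\{1,0,0,0,0\}$. For $t>0$,
let
\[
 P_t(\lambda)=(\lambda^4-1)I_4+\diag\{t\lambda^2,\ tp(\lambda),\ 1,\ 1\},
 \qquad
 p(\lambda)=\frac{1-\mathrm{i}}2\lambda+\frac{1+\mathrm{i}}2\lambda^3 .
\]
The values of $P_t$ on $\Sigma$ are the four matrices $\diag\{at,bt,1,1\}$
with $a,b=\pm1$. The perturbation $-e_3e_3^*$ makes all of them singular.
Suppose that a perturbation of norm less than $1$ did the same. Taking Schur
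complements, we would obtain one $2\times2$ matrix $Z$ with
$\det(\diag\{at,bt\}+Z)=0$ for all four choices of signs. Multiplying these
equations by $ab$ and adding gives $4t^2=0$, which is false. Hence
$D_w(P_t,\Sigma)=1$ for every $t>0$, whereas $D_w(P_0,\Sigma)=0$.

For these weights, the lower bound of \cite{klpk} is
$s_{13}(F_\gamma[P_t,\Sigma])$. Put $\Delta_0=-\diag\{t,t,0,0\}$. By
(\ref{Fgamma}), the matrix $F_\gamma[P_t,\Sigma]+I_4\otimes\Delta_0$ is
similar to the direct sum of the matrices $P_t(\mu_i)+\Delta_0$, whose
nullities are $2,1,1,0$. So that bound is at most $t$ for every $\gamma$. The
same is true if $B_\gamma$ is replaced by any $4\times4$ matrix with spectrum
$\Sigma$.

Parts (a) and (b) of Theorem \ref{main} remain valid when $\cU$ is enlarged,
so we may take $U=I_4$ and $b_1=(1,1,1,1)$. The line
$\{s\,e_3e_3^*:s\in\C\}$ belongs to $\mathcal{F}$, and on it every equation in
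(\ref{small}) becomes $1+s=0$. Thus $\beta_{up}^\eta=1$ and
$\beta_{low}^\eta=(1+\eta)^{-2}$ for all $t>0$.
\end{example}

The second example shows why $\cU$ is built from combinations of the matrices
$G_i$, and not from the singular vectors of each $P(\mu_i)$ separately.

\begin{example}
Let $n\ge3$, $t>2$, $\Sigma=\{1,-1\}$, $w=\{1,0,0\}$ and
\[
 P(\lambda)=(\lambda^2-1)I_n+\diag\{\lambda,\ t,\dots,t,\ 2t\lambda\}.
\]
For both $P(1)$ and $P(-1)$, the singular vectors of the $n-1$ smallest
singular values span $\cS=\operatorname{span}\{e_1,\dots,e_{n-1}\}$. Consider
a perturbation confined to $\cS$ and of norm less than $t$. The Schur
complements in the first position are $1+s$ and $-1+s$ with the same $s$, so
they cannot both vanish. Since $-te_2e_2^*$ does place $\Sigma$ in the
spectrum, the distance restricted to $\cS$ equals $t$.

On the other hand, $\sqrt{2t}\,(e_1e_n^*+e_ne_1^*)$ makes both $P(1)$ and
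$P(-1)$ singular, so $D_w(P,\Sigma)\le\sqrt{2t}$. Discarding the single
direction $e_n$ thus costs a factor of at least $\sqrt{t/2}$, which is
unbounded. That direction is the least significant one for $G_1$ and for
$G_2$, but it is the second singular direction of
$G_1-G_2=\diag\{2,0,\dots,0,1/t\}$.
\end{example}

\end{document}
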